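# Graphoid properties and the shape of a credal set

Claude

*Autonomous unpublished manuscript*

This paper asks which graphoid properties of epistemic irrelevance and independence are guaranteed by the shape of the joint credal set. We consider closed convex credal sets on finite spaces with positive lower probabilities. A property *holds on* a convex set $K$ if it holds in every such credal set that is affinely isomorphic to $K$. For irrelevance, each of symmetry, direct contraction and direct intersection holds on $K$ exactly when $K$ is smooth. For independence, each of contraction and intersection holds exactly when no planar projective image of $K$ has two corners. Reverse intersection for irrelevance holds exactly when no such image has two adjacent corners. Beyond the graphoid axioms, one four-variable rule of stochastic independence characterizes ellipsoids. All implications valid for stochastic independence carry over exactly when $K$ is a point or a segment.

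**Keywords:** conditional independence, convex body, credal set, ellipsoid, epistemic irrelevance, graphoid axioms

## 1. Introduction

The aim of this paper is to find the geometric reason why epistemic irrelevance and independence violate graphoid axioms.

Cozman and Walley [3] showed that Walley's epistemic irrelevance [11] can violate symmetry, contraction and intersection, and that epistemic independence can violate the last two. They also showed that some axioms return when suitable conditional credal sets are precise [3, Theorem 2 and footnote 11]. This suggests that imprecision is the cause of the failures. But their counterexamples have something else in common: the convex hull of each joint credal set is a polytope. What happens if it is a ball, a Kullback–Leibler neighbourhood, or the intersection of two balls?

We answer this question for every shape and for every version of every graphoid axiom, assuming finite spaces and positive lower probabilities. A property *holds on* a compact convex set $K$ when it holds in all such credal sets that are affinely isomorphic to $K$. The answer depends on the *shadows* of $K$, which are its two-dimensional projective images.

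| Property | It holds on $K$ if and only if | Theorem |
|---|---|---|
| Reverse intersection, for irrelevance | no shadow has two adjacent corners | 2 |
| Contraction, or intersection, for independence | no shadow has two corners | 3 |
| Symmetry, or direct contraction, or direct intersection, for irrelevance | no shadow has a corner ($K$ is smooth) | 1 |
| The Zhang–Yeung rule of section 3, for independence | $K$ is an ellipsoid | 5 |
| All implications valid for stochastic independence, for independence | $K$ is a point or a segment | 6 |

Each condition is strictly stronger than the one above it. We also show that, in an ellipsoid, epistemic independence is the factorization of a matrix-valued probability (Theorem 4).

Other work has recovered graphoid properties by changing the relation or by considering only some of its statements. Moral [8] obtains an asymmetric graphoid from irrelevance for sets of desirable gambles. De Bock and de Cooman [4] show that a graphical criterion for irrelevance in credal networks satisfies the axioms other than symmetry. Moral and Cano [7] examine the axioms for versions of strong independence, and Cozman [2] does so for variants based on regular conditioning. We keep Walley's definition and consider all of its statements. We know of no earlier characterization of these properties by shape.

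## 2. Credal sets and their shapes

Throughout, a *credal set* $\mathcal M$ is a non-empty closed convex set of probability measures on a finite set $\Omega$ of possible outcomes. It is always assumed to be *positive*: each outcome has positive lower probability. Variables are functions on $\Omega$ and need not be logically independent. We condition only on possible events. The set $\mathcal M(X|B)=\{P(X|B):P\in\mathcal M\}$ is then compact and convex.

Let $K$ be a non-empty compact convex subset of a Euclidean space. A credal set has *shape* $K$ if it is affinely isomorphic to $K$. A property *holds on* $K$ if it holds for all variables in all credal sets of shape $K$, whatever $\Omega$ may be. Points and segments count as ellipsoids.

Let $A$ be the space of affine functions on $K$, and $C$ the cone of non-negative ones. The interior of $C$ consists of the *positive* functions. Its boundary $\partial C$ consists of the non-negative functions that have a zero. In a credal set of shape $K$, the maps $P\mapsto P(B)$ and $P\mapsto E_P[fI_B]$ are elements of $A$, which we denote by $\langle B\rangle$ and $\langle f;B\rangle$. For instance, $\langle x,z\rangle$ is the probability of $\{X=x,Z=z\}$ as a function on $K$. Then
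$$\underline E[f|B]\ge0\iff\langle f;B\rangle\in C,\qquad \underline E[f|B]=0\iff\langle f;B\rangle\in\partial C .$$

A *chord* is a pair $(u,v)$ in $\partial C$ such that $u+v$ is positive. Its members are linearly independent, and $u/(u+v)$ has range $[0,1]$. For distinct distributions $p_0,p_1$, the set $\mathcal M(X|B)$ is the segment $[p_0,p_1]$ exactly when
$$\langle x,B\rangle=u\,p_0(x)+v\,p_1(x)\tag{1}$$
for a chord $(u,v)$, which is then unique.

A *table* is a family of positive elements of $A$, indexed by all combinations of values of some variables. Dividing the entries by their sum defines a credal set for these variables.

**Lemma 1.** Given a table, there is a credal set of shape $K$, with an additional binary variable $Z$, such that the variables of the table have the credal set of the table given $Z=1$ and a precise uniform joint distribution given $Z=0$.

*Proof.* Scale the $n$ entries $\varphi_\omega$ so that $1-\sum_\omega\varphi_\omega$ is positive. Write this function as a sum of positive functions $\psi_j$ that span $A$, by taking a basis of small positive functions together with the remainder. Give the outcome $(1,\omega)$ probability $\varphi_\omega$ and the outcome $(0,\omega,j)$ probability $\psi_j/n$. This defines an injective affine map on $K$. Let $Z$ be the first coordinate. □

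To refute one of the rules below on $K$, it is therefore enough to refute it in a table with $Z$ omitted.

Let $S\subseteq A$ be a three-dimensional subspace with a basis $\sigma,f,g$ in which $\sigma$ is positive. The image of $K$ under $(f/\sigma,g/\sigma)$ is a planar convex body, called a *shadow* of $K$. Up to affine isomorphism, the shadows are the two-dimensional conditional credal sets of three-valued variables that occur in credal sets of shape $K$. The supporting lines of the shadow correspond to the rays in $\partial C\cap S$.

A *corner* is a point of a shadow that lies on two different supporting lines. Two distinct corners are *adjacent* if they lie on a common supporting line. The set $K$ is *smooth* if, within its affine hull, each boundary point lies on just one supporting hyperplane. Equivalently, any two elements of $C$ with a common zero are linearly dependent.

**Lemma 2.**

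(a) Some shadow has a corner if and only if $K$ is not smooth.

(b) Some shadow has two corners if and only if there are a chord $(u,v)$ and a non-zero $h\in A$ with $|h|\le u$ and $|h|\le v$.

(c) Some shadow has two adjacent corners if and only if there are $f,g,h\in C$ such that $g\neq0$, both $f+g$ and $g+h$ lie in $\partial C$, and $f+h$ is positive.

*Proof.* (a) If independent $f,g\in C$ have a common zero, take $S=\operatorname{span}(1,f,g)$. The converse is immediate.

(b) Such an $h$ vanishes at the zeros of both $u$ and $v$, so $u,v,h$ are independent. In the corresponding shadow, $u\pm h$ define one corner and $v\pm h$ define another.

Conversely, let $u$ be the sum of two independent elements of $C\cap S$ that vanish at the first corner. It vanishes nowhere else on the shadow. Every element of $S$ that vanishes at this corner is bounded in absolute value by a multiple of $u$. Define $v$ likewise at the second corner, and let $h\in S$ be a small non-zero function vanishing at both corners.

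(c) Here $(f,h)$ is a chord, and $g$ vanishes at a zero of $f$ and at a zero of $h$. So $f,g,h$ are independent, and these zeros give distinct corners on the line $g=0$. Conversely, let $g$ define the common supporting line, and let $f,h$ be the functions $u,v$ constructed in (b). □

## 3. Graphoid properties

We write the graphoid axioms in the same orientation as [3].

**Symmetry:** $(X\perp Y|Z)\Rightarrow(Y\perp X|Z)$

**Redundancy:** $(X\perp Y|X)$

**Decomposition:** $(X\perp(W,Y)|Z)\Rightarrow(X\perp Y|Z)$

**Weak union:** $(X\perp(W,Y)|Z)\Rightarrow(X\perp W|Y,Z)$

**Contraction:** $(X\perp Y|Z)\ \&\ (X\perp W|Y,Z)\Rightarrow(X\perp(W,Y)|Z)$

**Intersection:** $(X\perp W|Y,Z)\ \&\ (X\perp Y|W,Z)\Rightarrow(X\perp(W,Y)|Z)$, provided that, for each $z$, the possible values of $(W,Y)$ form a product set.

For an asymmetric relation, these are the *direct* versions. Exchanging the two sides of every statement gives the *reverse* versions. The last four axioms have sixteen further versions, in which only some statements are reversed. We call those *mixed*.

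Stochastic independence obeys further implications. We use two of them, which differ only in the second premise.

**Zhang–Yeung rule:**
$$(X\perp Y|Z)\ \&\ (X\perp Y|T,Z)\ \&\ (T\perp W|X,Z)\ \&\ (T\perp W|Y,Z)\Rightarrow(T\perp W|Z).$$

**Studený's rule:**
$$(X\perp Y|Z)\ \&\ (X\perp Y|T,W,Z)\ \&\ (T\perp W|X,Z)\ \&\ (T\perp W|Y,Z)\Rightarrow(T\perp W|Z).$$

We name the first after the conditional information inequality of [12], from which it follows; see [10] for rules of this kind and their history. The second is from [9]. It follows by applying, for each $z$, the mutual information identity
$$\begin{aligned}&I(X;Y)+I(X;Y|T,W)+I(T;W|X)+I(T;W|Y)\\&\qquad=I(T;W)+I(T;W|X,Y)+I(X;Y|T)+I(X;Y|W).\end{aligned}$$

A *law of stochastic independence* is an implication, from finitely many independence statements to one, that is valid for every probability measure on a finite space.

## 4. Epistemic irrelevance

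The statement $(Y\text{ IR }X|Z)$, that $Y$ is *epistemically irrelevant* to $X$ given $Z$, means that $\mathcal M(X|y,z)=\mathcal M(X|z)$ for every possible $(y,z)$. By [3, Theorem 1], irrelevance in a positive credal set satisfies reverse contraction and the direct and reverse versions of redundancy, decomposition and weak union.

The next lemma is a geometric form of the argument used for reverse decomposition in [3].

**Lemma 3.** The following are equivalent:

- $(Y\text{ IR }X|Z)$;
- $\mathcal M(X|y,z)\subseteq\mathcal M(X|z)$ for every possible $(y,z)$;
- $\langle f;z\rangle\in C$ implies $\langle f;y,z\rangle\in C$, for all functions $f(X)$ and all $y,z$.

When they hold and $P(X|z)$ is an extreme point of $\mathcal M(X|z)$ for some $P\in\mathcal M$, the distribution $P(X,Y|z)$ is a product.

*Proof.* The last two conditions are equivalent by separation, and they follow from the first. Assume them. The distribution $P(X|z)$ is an average, with positive weights, of the points $P(X|y,z)\in\mathcal M(X|z)$. If it is extreme, it equals each of these points. This proves the final assertion. It also shows that $\mathcal M(X|y,z)$ contains every extreme point of $\mathcal M(X|z)$, so the two sets are equal. □

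We call $X$ and $Y$ *strongly independent* given $Z$ if, for each $z$, every extreme point of $\mathcal M(X,Y|z)$ is a product. In that case $P(X|y,z)$ is a mixture of the $X$-marginals of these products. By Lemma 3, strong independence therefore implies irrelevance in both directions.

We call a statement $(X\perp Y|Z)$ *elementary* if, for each $z$, one of the following identities holds for all $x,y$:
$$\langle x,y,z\rangle=p(x)\langle y,z\rangle,\tag{2}$$
$$\langle x,y,z\rangle=\langle x,z\rangle q(y),\tag{3}$$
$$\langle x,y,z\rangle=u\,p_0(x)q_0(y)+v\,p_1(x)q_1(y).\tag{4}$$
Here $p,q,p_i,q_i$ are distributions and $(u,v)$ is a chord, all of which may depend on $z$.

Under (2) or (3), every member of $\mathcal M(X,Y|z)$ is a product. Under (4), this set is a segment joining two products. So an elementary statement is a strong independence. If the statement is elementary and $\mathcal M(X|z)$ is a non-degenerate segment $[p_0,p_1]$, then (4) holds with these $p_0,p_1$ and the chord from (1). Indeed, (2) is excluded, and (3) is the case $q_0=q_1$ of (4).

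**Lemma 4.** If both premises of contraction, or of intersection, are elementary, then so is the conclusion.

*Proof.* Fix $z$ and omit it. The premises *link* each possible cell $\{W=w,Y=y\}$ to $\{Y=y\}$. For contraction they also link $\{Y=y\}$ to the sure event, and for intersection they also link the cell to $\{W=w\}$. In both cases any two cells are joined by a chain of links. All these events $B$ thus have the same set $N=\mathcal M(X|B)$.

If $N$ is a point, the conclusion has form (2).

If $\dim N\ge2$, every link has form (3). The vectors $(\langle x,B\rangle)_x$ of linked events are then constant multiples of each other, so the conclusion has form (3).

If $N$ is a segment, let $(u_B,v_B)$ be the chord in (1). By (4), linked events have proportional $u_B$ and proportional $v_B$. Hence the $u_B$ of all cells are positive multiples of one function, and so are the $v_B$. The conclusion has form (4). □

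**Theorem 1.** The following are equivalent.

(a) $K$ is smooth.

(b) On $K$, epistemic irrelevance coincides with strong independence.

(c) On $K$, irrelevance satisfies symmetry.

(d) On $K$, irrelevance satisfies direct contraction.

(e) On $K$, irrelevance satisfies direct intersection.

(f) At least one mixed version of an axiom holds for irrelevance on $K$.

(g) On $K$, irrelevance satisfies all versions of all the graphoid axioms.

*Proof.* Assume (a) and $(Y\text{ IR }X|Z)$. We show that this statement is elementary. Fix $z$ and let $d=\dim\mathcal M(X|z)$. If $d=0$, then (2) holds.

If $d=1$, use (1) to write $\langle x,y,z\rangle=u_yp_0(x)+v_yp_1(x)$ with $u_y,v_y\in C$. The sums $u=\sum_yu_y$ and $v=\sum_yv_y$ form a chord. Each $u_y$ vanishes where $u$ does, so smoothness makes it a multiple of $u$. The same applies to $v_y$, and (4) follows.

If $d\ge2$, the space $L=\{\langle f;z\rangle:f=f(X)\}$ has dimension $d+1\ge3$. For fixed $y$, consider the linear map $\langle f;z\rangle\mapsto\langle f;y,z\rangle$ on $L$. It is well defined, by Lemma 3 applied to $\pm f$. If $\langle f;z\rangle\in\partial C$, then $0\le\langle f;y,z\rangle\le\langle f;z\rangle$. By smoothness, every non-zero element of $\partial C\cap L$ is therefore an eigenvector.

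These elements form the boundary of a pointed cone of dimension at least three, with its apex removed. This set spans $L$ and is connected. The eigenvalue varies continuously on it and takes finitely many values, so it is a constant $q(y)$. This gives (3).

Thus (a) implies (b), which implies (c). Together with Lemma 4 and the properties quoted from [3], this also shows that (a) implies (g). Clearly (g) implies (c)–(f).

Every mixed version has a premise oriented against its conclusion, and it reduces to symmetry when one of $W,Y$ is taken to be constant. So (f) implies (c). Reverse contraction shows that (c) implies (d). Finally, Example 1 shows that (d) and (e) both fail when $K$ is not smooth. □

Reverse intersection is the only version left. It requires less than smoothness.

**Theorem 2.** Epistemic irrelevance satisfies reverse intersection on $K$ if and only if no shadow of $K$ has two adjacent corners.

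*Proof.* Necessity is shown in Example 2. For sufficiency, assume the premises, fix $z$ and omit it. All the sets $\mathcal M(X|w,y)$, $\mathcal M(X|w)$ and $\mathcal M(X|y)$ equal one set $N$. It suffices to prove that $\underline E[f]=0$ whenever $f(X)$ has minimum expectation zero over $N$.

Form the array $u_{wy}=\langle f;w,y\rangle$. Its entries, row sums and column sums lie in $\partial C$. If $f$ has expectation zero throughout $N$, all entries vanish and we are done. Otherwise no entry is the zero function.

Suppose that $a\in\partial C$ is the sum over a set of cells containing a full row. Let $b$ be a column sum, and let $g$ be the entry where that row and column meet. Since $a+g\le2a$ and $g+b\le2b$, both sums lie in $\partial C$. By Lemma 2(c), $a+b\in\partial C$. Hence the sum over the union of the set and the column lies in $\partial C$. Starting from one row and adding the columns in turn, we find that the sum of all entries lies in $\partial C$. Thus $\underline E[f]=0$. □

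## 5. Epistemic independence

*Epistemic independence*, written $(X\text{ IN }Y|Z)$, is the conjunction of $(X\text{ IR }Y|Z)$ and $(Y\text{ IR }X|Z)$. In a positive credal set it satisfies symmetry, redundancy, decomposition and weak union [3, Theorem 3]. The other two axioms hold on exactly the same shapes as each other.

**Theorem 3.** The following are equivalent.

(a) No shadow of $K$ has two corners.

(b) On $K$, every epistemic independence is elementary.

(c) On $K$, epistemic independence coincides with strong independence.

(d) On $K$, epistemic independence satisfies contraction.

(e) On $K$, epistemic independence satisfies intersection.

*Proof.* Condition (b) implies (c), and it implies (d) and (e) by Lemma 4. Example 3 shows that each of (c), (d), (e) implies (a). It remains to derive (b) from (a).

Assume $(X\text{ IN }Y|Z)$ and fix $z$. If either marginal credal set is a point, then (2) or (3) holds. Otherwise, take $f(X)$ and $g(Y)$ whose expectations given $z$ are not constant. Rescale them affinely so that each expectation has range $[0,1]$. Put $f_1=f$, $f_0=1-f$, $g_1=g$, $g_0=1-g$, and
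$$r_i=\langle f_i;z\rangle,\qquad c_j=\langle g_j;z\rangle,\qquad e_{ij}=\langle f_ig_j;z\rangle .$$
The pairs $(r_0,r_1)$ and $(c_0,c_1)$ are chords, and they are the row and column sums of $(e_{ij})$.

By Lemma 3, the functions $\langle f_i;y,z\rangle$ are non-negative. They sum to $r_i$, so $|e_{ij}|\le r_i\max|g_j|$. Similarly $|e_{ij}|\le c_j\max|f_i|$. Lemma 2(b) now gives three facts.

- If $r_i$ and $c_j$ have no common zero, they form a chord, so $e_{ij}=0$.
- If $r_0,c_0$ have a common zero and so do $r_1,c_1$, then $(r_0+c_0,r_1+c_1)$ is a chord, so $e_{01}=e_{10}=0$.
- If $r_0,c_1$ have a common zero and so do $r_1,c_0$, then likewise $e_{00}=e_{11}=0$.

If neither of the last two cases occurred, each diagonal would contain a zero entry. A whole row or column would then vanish, which is impossible. So one diagonal vanishes, and the other entries are $r_0,r_1$, which are also $c_0,c_1$ in some order. Consequently
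$$\langle fg;z\rangle\in\operatorname{span}(\langle z\rangle,\langle f;z\rangle)=\operatorname{span}(\langle z\rangle,\langle g;z\rangle).$$

This conclusion is unaffected by the rescaling. Varying $f$ and $g$ one at a time shows that the plane on the right does not depend on them. Functions with non-constant expectation span all functions of the variable concerned, so every $\langle x,y,z\rangle$ lies in this plane.

Thus $\mathcal M(X,Y|z)$ is a segment, and marginalization maps it bijectively onto $\mathcal M(X|z)$. Its endpoints are products by Lemma 3, which gives (4). □

For ellipsoids there is an algebraic description. Take $K$ to be the unit ball in $\mathbb R^d$. We use the standard representation of its affine functions by spin matrices. Choose pairwise anticommuting Hermitian matrices $\gamma_0,\dots,\gamma_d$ with $\gamma_i^2=I$, such as suitable tensor products of Pauli matrices. For $f(k)=a_0+\sum_{i=1}^d a_ik_i$, put
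$$\hat f=a_0I+\sum_{i=1}^da_i\gamma_i,\qquad \check f=\gamma_0\hat f\gamma_0=a_0I-\sum_{i=1}^da_i\gamma_i .$$
The eigenvalues of $\hat f$ are $\min f$ and $\max f$, and $\hat f\check f=\check f\hat f=(\min f)(\max f)I$. Let $Q_B$ be the matrix $\hat f$ for $f=\langle B\rangle$. It is additive in $B$, and positive definite for possible $B$.

**Theorem 4.** In a positive credal set whose shape is an ellipsoid, $(X\text{ IN }Y|Z)$ holds if and only if
$$Q_{xyz}=Q_{xz}Q_z^{-1}Q_{yz}\quad\text{for all }x,y\text{ and all possible }z.\tag{5}$$

*Proof.* An ellipsoid is smooth, so every independence is elementary. Forms (2) and (3) give (5) at once. In form (4), $Q_z=\hat u+\hat v$, and $Q_z^{-1}$ is a multiple of $\check u+\check v$. Since $u$ and $v$ have minimum zero,
$$\hat uQ_z^{-1}\hat v=\hat vQ_z^{-1}\hat u=0,\quad\text{and hence}\quad \hat uQ_z^{-1}\hat u=\hat u,\quad\hat vQ_z^{-1}\hat v=\hat v.$$
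Multiplying out gives (5).

Conversely, assume (5) and put $R_B=Q_z^{-1/2}Q_{B,z}Q_z^{-1/2}$. The product $R_xR_y=R_{xy}$ is Hermitian, so its factors commute. If $\langle f;z\rangle\in C$, then $\sum_xf(x)R_{xy}=(\sum_xf(x)R_x)R_y$ is a product of commuting positive semidefinite matrices. Hence $\langle f;y,z\rangle\in C$. Lemma 3 gives $(Y\text{ IR }X|Z)$, and the other direction follows in the same way. □

Equation (5) is an instance of the condition that characterizes Belavkin–Staszewski quantum Markov chains. The commutation step above also appears in that setting [1, Theorem 3.3].

**Theorem 5.** Epistemic independence satisfies the Zhang–Yeung rule on $K$ if and only if $K$ is an ellipsoid.

*Proof.* Let $K$ be an ellipsoid and assume the premises. Fix $z$, omit it from subscripts, and write $Q$ for $Q_z$. Sums run over possible values. By Theorem 4, the premises give
$$\sum_tQ_{xt}Q_t^{-1}Q_{yt}=Q_xQ^{-1}Q_y,\qquad Q_{tw}=\sum_xQ_{xw}Q_x^{-1}Q_{xt}=\sum_yQ_{yt}Q_y^{-1}Q_{yw}.$$
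Using the first expression for $Q_{tw}$ on the left and the second on the right, we get
$$\sum_tQ_{tw}Q_t^{-1}Q_{tw}=\sum_{x,y}Q_{xw}Q^{-1}Q_{yw}=Q_wQ^{-1}Q_w .$$
For fixed $w$, let $D_t=Q_{tw}-Q_tQ^{-1}Q_w$. Then
$$\sum_tD_t^*Q_t^{-1}D_t=\sum_tQ_{tw}Q_t^{-1}Q_{tw}-Q_wQ^{-1}Q_w=0 .$$
So every $D_t$ vanishes, and Theorem 4 gives $(T\text{ IN }W|Z)$.

Conversely, suppose that the rule holds on $K$. By Example 4, no shadow has two corners. The Appendix deduces that $K$ is an ellipsoid. □

**Theorem 6.** The following are equivalent.

(a) $K$ is a point or a segment.

(b) On $K$, epistemic independence satisfies every law of stochastic independence.

(c) On $K$, epistemic independence satisfies the Zhang–Yeung rule and Studený's rule.

*Proof.* Let $\mathcal M=[P_0,P_1]$. There are no shadows, so epistemic and strong independence coincide. The extreme points of $\mathcal M(X,Y|z)$ are $P_0(X,Y|z)$ and $P_1(X,Y|z)$. Hence an epistemic independence holds exactly when the corresponding stochastic independence holds under both $P_0$ and $P_1$. This gives (b), and (b) implies (c).

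Under (c), $K$ is an ellipsoid by Theorem 5. Example 5 excludes dimension two or more. □

**Corollary 1.**

1. Every property characterized in Theorems 1–3, 5 and 6 fails on every polytope of dimension at least two.
2. Reverse intersection for irrelevance holds on every strictly convex set.
3. Irrelevance is a graphoid in every Kullback–Leibler ball $\{P:\mathrm{KL}(P\|P_0)\le\delta\}$ that is a positive credal set.
4. The five conditions in the table of section 1 are all different.

*Proof.* A polytope of dimension at least two has a polygon as a shadow. On a strictly convex set, a non-zero element of $C$ has at most one zero, which excludes the configuration in Lemma 2(c). For $\delta>0$, the boundary of a positive Kullback–Leibler ball is a regular level set, so the ball is smooth.

The shadows of a planar body are projective copies of it, with the same corners. So consecutive conditions in the table are separated by a lens formed by two discs, the convex hull of a disc and an outside point, the body $\xi^4+\eta^4\le1$, and a disc. □

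## 6. Examples of failure

The examples in this section supply the failures used above.

- One corner defeats direct contraction and direct intersection for irrelevance (Example 1).
- Two adjacent corners defeat reverse intersection (Example 2).
- Two corners defeat contraction, intersection and the Zhang–Yeung rule for independence (Examples 3 and 4).
- An ellipse defeats Studený's rule (Example 5).

Each example is a table, so Lemma 1 applies. Binary variables take the values $\pm1$. We use the distributions $\rho(x)=(3+x)/6$ and $\beta(x)=(3-x)/6$, which describe the two urns in the examples of [3].

**Example 1.** Suppose that linearly independent $f,g\in C$ have a common zero. Let $u_1$ and $u_2$ be the multiples of $2f+g$ and $f+2g$ that have maximum one, and put $v_i=1-u_i$. Let $\ell$ be a positive multiple of $f+g$ with $\ell\le u_1/4$ and $\ell\le u_2/4$.

Let $X$ be binary. Let $W$ and $Y$ have values $w=(i,a)$ and $y=(j,b)$, where $i,j\in\{1,2\}$ and $a,b\in\{\pm1\}$. Define
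$$\langle x,w,y\rangle=\tfrac1{32}\left(1+x\ell+\tfrac12\delta_{ij}\,ab\,v_i\right).$$
Since $P(y|x)=1/4$, we have $(X\text{ IR }Y)$. Both $P(w|y)$ and $P(w|x,y)$ have the form $\frac14(1+\frac12\delta_{ij}ab\,\kappa)$, with $\kappa=v_j$ and $\kappa=v_j/(1+x\ell)$ respectively. The first has range $[0,1]$, and the second stays in $[0,1]$ because $v_j\le1-\ell$. Lemma 3 gives $(X\text{ IR }W|Y)$. In the same way, $(X\text{ IR }Y|W)$.

The set $\mathcal M(W,Y)$ is an affine copy of the range of $(v_1,v_2)$. It is two-dimensional, so it has at least three extreme points. But $X$ and $(W,Y)$ are stochastically independent only where $\ell v_1=\ell v_2=0$, and there $(v_1,v_2)$ is $(1,1)$ or $(0,0)$. By Lemma 3, $X$ is relevant to $(W,Y)$.

**Example 2.** Take $f,g,h$ as in Lemma 2(c). Put $v=\max g-g$ and
$$u_{++}=f+g,\qquad u_{+-}=u_{-+}=g,\qquad u_{--}=g+h .$$
Consider the table $u_{wy}\rho(x)+v\beta(x)$. Every entry, row sum and column sum of $(u_{wy})$ forms a chord with $v$. So
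$$\mathcal M(X|w,y)=\mathcal M(X|w)=\mathcal M(X|y)=[\rho,\beta],$$
and both premises of reverse intersection hold. The total $f+4g+h$ is positive, so $\beta\notin\mathcal M(X)$ and the conclusion fails.

For the next two examples, take $u,v,h$ as in Lemma 2(b).

**Lemma 5.** Let $p_0,p_1\in\mathbb R^2$ be linearly independent with positive entries, and likewise $q_0,q_1$. For any real $2\times2$ array $\Delta$ and all small $\varepsilon>0$, the table
$$u\,p_0(x)q_0(y)+v\,p_1(x)q_1(y)+\varepsilon h\,\Delta(x,y)$$
satisfies $(X\text{ IN }Y)$.

*Proof.* Write $\Delta(x,y)=p_0(x)\delta_0(y)+p_1(x)\delta_1(y)$. For small $\varepsilon$, the coefficients $uq_0(y)+\varepsilon h\delta_0(y)$ and $vq_1(y)+\varepsilon h\delta_1(y)$ lie in $C$. So $\mathcal M(X|y)$ lies in the segment between the normalizations of $p_0$ and $p_1$. Both endpoints belong to $\mathcal M(X)$, because $h$ vanishes at the zeros of $v$ and of $u$. Apply Lemma 3, and then exchange $X$ and $Y$. □

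**Example 3.** For small $\varepsilon>0$, consider the table
$$u\,\rho(x)\rho(w)\rho(y)+v\,\beta(x)\beta(w)\beta(y)+\varepsilon h\,\rho(x)\rho(w)\beta(y).$$
Lemma 5 gives $(X\text{ IN }Y)$, $(X\text{ IN }W|Y)$ and $(X\text{ IN }Y|W)$.

Writing products by juxtaposition, the marginal table of $(W,Y)$ is $u\rho\rho+v\beta\beta+\varepsilon h\rho\beta$. These three products are linearly independent, so $\mathcal M(W,Y)$ has an extreme point at which $h\ne0$. There $u,v>0$. The joint table, viewed as a matrix indexed by $x$ and $(w,y)$, then has rank two. By Lemma 3, $X$ is relevant to $(W,Y)$, so contraction and intersection both fail.

The marginal table of $(X,Y)$ is the same as that of $(W,Y)$, and it has rank two at this extreme point. So $X$ and $Y$ are not strongly independent.

**Example 4.** For binary $X,Y,T,W$ and small $\varepsilon>0$, consider the table
$$u\,\rho(x)\rho(y)\rho(t)\Big(1+\tfrac w4\big(x+y-\tfrac23\big)\Big)+v\,\beta(x)\beta(y)\beta(t)\Big(1+\tfrac w4\big(x+y+\tfrac23\big)\Big)+\varepsilon h\,tw .$$
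Summing over $w$ shows that $(X\text{ IN }Y)$ and $(X\text{ IN }Y|T)$ hold in form (4). Summing over $y$ gives
$$u\,\rho(x)\rho(t)\Big(1+\tfrac w4\big(x-\tfrac13\big)\Big)+v\,\beta(x)\beta(t)\Big(1+\tfrac w4\big(x+\tfrac13\big)\Big)+2\varepsilon h\,tw .$$
Lemma 5 yields $(T\text{ IN }W|X)$, and similarly $(T\text{ IN }W|Y)$.

The table of $(T,W)$ is $u\rho(t)+v\beta(t)+4\varepsilon h\,tw$. Thus $P(w)=1/2$ everywhere, while $P(w|t)\ne1/2$ where $h\neq0$. The Zhang–Yeung rule fails.

**Example 5.** Let $K$ be an ellipsoid of dimension at least two. Choose $\xi,\eta\in A$ that map $K$ onto the ellipse $\frac52\xi^2+3\eta^2\le1$. Then $\max(a\xi+b\eta)=(\frac25a^2+\frac13b^2)^{1/2}$, so all entries of the following table are positive.

| $(x,y)\backslash(t,w)$ | $++$ | $+-$ | $-+$ | $--$ |
|---|---|---|---|---|
| $++$ | $6(1+\xi+\eta)$ | 3 | 3 | $6(1-\xi-\eta)$ |
| $+-$ | $4(1+\xi)$ | 9 | 1 | $4(1-\xi)$ |
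| $-+$ | $4(1+\xi)$ | 1 | 9 | $4(1-\xi)$ |
| $--$ | $6(1+\xi-\eta)$ | 3 | 3 | $6(1-\xi+\eta)$ |

A $2\times2$ array $(a+\kappa,\ b,\ c,\ a-\kappa)$, in which $\kappa$ has range $[-k,k]$, defines a segment with product endpoints when $a^2-k^2=bc$. We use this to check the premises of Studený's rule.

Every row sums to 18, so $(X\text{ IN }Y)$.

The two middle columns are precise products. The first column, divided by $1+\xi$, is $(6+\kappa,4,4,6-\kappa)$ with $\kappa=6\eta/(1+\xi)$. Here $k^2=20$, since $\max(\pm6\eta-\sqrt{20}\,\xi)=\sqrt{20}$, and $36-20=4\cdot4$. The last column is treated in the same way. Hence $(X\text{ IN }Y|T,W)$.

Given any value of $X$, or of $Y$, the table of $(T,W)$ has $a=10$, $\{b,c\}=\{4,12\}$ and $\kappa=10\xi\pm6\eta$. Here $k^2=52$ and $100-52=4\cdot12$. Hence $(T\text{ IN }W|X)$ and $(T\text{ IN }W|Y)$.

The marginal table of $(T,W)$ is $(20+20\xi,16,16,20-20\xi)$. The distribution of $T$ is extreme when $\xi^2=2/5$. There the two diagonal products are 240 and 256. By Lemma 3, $(T\text{ IN }W)$ fails.

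## 7. Conclusion

In positive credal sets on finite spaces, the graphoid axioms can fail only in the presence of corners. A shadow with one corner permits asymmetry. A shadow with two corners permits failures of contraction and intersection for independence. Two adjacent corners permit a failure of reverse intersection.

The positive results have a price. Whenever the shape guarantees contraction for epistemic independence, it also forces that relation to coincide with strong independence, and indeed to take one of the restrictive forms (2)–(4). A modeller who replaces a polytope by a nearby smooth body therefore gains the graphoid axioms, but loses every irrelevance that is not elementary.

The theorems concern guarantees over all credal sets of a shape, and a particular credal set with corners may still satisfy all the axioms. Zero lower probabilities are not covered. It would also be interesting to know exactly which laws of stochastic independence hold on all ellipsoids. Theorem 5 and Example 5 show that the answer separates two rules that differ in a single conditioning variable.

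## Appendix

### Necessity of ellipsoids in Theorem 5

Assume that the Zhang–Yeung rule holds on $K$, that no shadow has two corners, and that $\dim K\ge2$. By Theorem 3, every independence is elementary.

Fix a three-dimensional subspace $S\subseteq A$ containing the constants, and a relative interior point $k^*$ of $K$. Let
$$D=\{f\in C\cap S:f(k^*)=1\}.$$
This is a planar convex body. When speaking of points and lines, we identify non-zero elements of $C\cap S$ with their normalizations in $D$. We first prove that $D$ is an ellipse.

*Step 1: six points of $\partial D$ lie on an ellipse.* By John's theorem [5], the ellipse of largest area in $D$ touches $\partial D$ in at least three points. If there are six or more contact points, we are done. Otherwise, choose a point on each arc of the ellipse between consecutive contact points, and enlarge the ellipse slightly about its centre. The contact points move outside $D$ and the chosen points stay inside, so the new ellipse crosses $\partial D$ at least six times.

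Label six such points $e_1,\dots,e_6$ in cyclic order, starting anywhere. They are the vertices of a convex hexagon inscribed in $D$. Hence $(e_1,e_3)$, $(e_4,e_6)$ and $(e_2,e_5)$ are chords.

*Step 2: an identity.* Parametrize the ellipse, up to positive factors, by a quadratic polynomial $e(\tau)$ with values in $S$. We may arrange that the six points have parameters
$$\tau_1<\tau_2<\tau_3<0<\tau_4<\tau_5<\tau_6.$$
Let $c_i=1/\prod_{j\ne i}(\tau_i-\tau_j)$. These numbers alternate in sign, and $\sum_ic_i\pi(\tau_i)=0$ for every polynomial $\pi$ of degree at most four. For $r\in(\tau_3,\tau_4)$ and $s\in(1/\tau_1,1/\tau_6)$, put
$$m_i(r,s)=|c_i|\,|\tau_i-r|\,(1-s\tau_i)\,e(\tau_i).$$
This is a positive multiple of $e_i$, and it is affine in each of $r$ and $s$. Taking $\pi(\tau)=(\tau-r)(1-s\tau)e(\tau)$ gives
$$F+G=m_2+m_5,\qquad\text{where } F=m_1+m_3,\quad G=m_4+m_6.\tag{6}$$
We regard $\Phi(r,s)=(F,G)\in S\otimes\mathbb R^2$ as a table for a binary variable $T$.

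*Step 3: a family of planes.* The line through $F$ and $G$ meets $\partial D$ at a point $u(r,s)$ beyond $F$ and a point $v(r,s)$ beyond $G$. So $\Phi=u\otimes p_0+v\otimes p_1$, with linearly independent positive vectors $p_0,p_1$. Define
$$H(r,s)=\operatorname{span}(u\otimes p_0,\ v\otimes p_1).$$
Let $W$ take the values $\pm1$, let $c>0$, and let $\Psi\in S\otimes\mathbb R^2$. By (4) and the remark that follows it,
$$\text{a table }c\,\Phi(r,s)+w\Psi\text{ satisfies }(T\text{ IN }W)\iff\Psi\in H(r,s).\tag{7}$$

The ratio of the coefficients of $e_3$ and $e_1$ in $F$ is strictly increasing in $r$ and strictly decreasing in $s$. The same is true of the ratio of the coefficients of $e_6$ and $e_4$ in $G$. Thus, when just one parameter changes, $F$ and $G$ move in the same cyclic direction around the quadrilateral $e_1e_3e_4e_6$. The old and new segments $FG$ cross at a single point $o$, which is interior to $D$.

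It follows that the two chords have no common endpoint. It also follows that the two planes $H$ meet only at zero. Indeed, a common element has the form $o\otimes p$. Since $o$ is a combination of $u$ and $v$ with positive coefficients, $p$ must be a multiple of both $p_0$ and $p_1$.

*Step 4: applying the rule.* We claim that, whenever $r_0<r<r_1$,
$$H(r,s)\subseteq H(r_0,s)\oplus H(r_1,s).\tag{8}$$
Choose $s_0<s<s_1$, and positive probability vectors $\lambda,\mu$ with $r=\sum_x\lambda_xr_x$ and $s=\sum_y\mu_ys_y$. The spaces $H(r_0,s)\oplus H(r_1,s)$ and $H(r,s_0)\oplus H(r,s_1)$ have dimension four in a space of dimension six. Their intersection therefore has dimension at least two.

Take $\Psi$ in this intersection. Write $\Psi=\Psi_0+\Psi_1=\Psi'_0+\Psi'_1$, with $\Psi_x\in H(r_x,s)$ and $\Psi'_y\in H(r,s_y)$. For small $\varepsilon>0$, define a table for $(X,Y,T,W)$, with $x,y\in\{0,1\}$, by
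$$\lambda_x\mu_y\Phi(r_x,s_y)+\varepsilon w\left(\tfrac12\Psi_x+\tfrac12\Psi'_y-\tfrac14\Psi\right).$$
Each $m_i(r_x,s_y)$ is $e_i$ times a positive function of $x$ times a positive function of $y$. By (6), the statements $(X\text{ IN }Y|T)$ and $(X\text{ IN }Y)$ hold in form (4).

The table of $(T,W)$ given $x$ is $\lambda_x\Phi(r_x,s)+\varepsilon w\Psi_x$, and given $y$ it is $\mu_y\Phi(r,s_y)+\varepsilon w\Psi'_y$. So the other two premises hold by (7).

The rule now gives independence in the table $\Phi(r,s)+\varepsilon w\Psi$, whence $\Psi\in H(r,s)$. The intersection is thus contained in $H(r,s)$, and by dimension it equals $H(r,s)$. This proves (8).

*Step 5: the endpoints lie on a conic.* Fix $s$ and $r_0<r_1$. By (8), there are two independent linear forms $L_1,L_2$ on $S\otimes\mathbb R^2$ that vanish on $H(r,s)$ for all $r\in[r_0,r_1]$. For $f\in S$, let $R(f)$ be the $2\times2$ matrix of the map
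$$p\mapsto(L_1(f\otimes p),L_2(f\otimes p)).$$
Since $R(u)p_0=R(v)p_1=0$, the quadratic form $\det R$ vanishes at all these points $u(r,s)$ and $v(r,s)$.

This form is not identically zero. Otherwise the matrices $R(f)$ would form a linear space of singular $2\times2$ matrices, and so would have a common left null vector or a common right null vector. A left null vector contradicts the independence of $L_1,L_2$. A right null vector $n$ gives $L_i(f\otimes p)=\ell_i(f)\det(n,p)$, with independent linear forms $\ell_1,\ell_2$ on $S$. For every $r$, one of $p_0,p_1$ is not parallel to $n$. One of $u,v$ is then the unique projective point where $\ell_1=\ell_2=0$. This contradicts Step 3, since different values of $r$ give chords with no common endpoint.

*Step 6: $D$ is an ellipse.* The point $u(r,s)$ depends continuously on $(r,s)$ and lies on the open arc of $\partial D$ from $e_1$ through $e_2$ to $e_3$. It tends to $e_1$ as $r\downarrow\tau_3$, and to $e_3$ as $s\downarrow1/\tau_1$. Hence it covers that arc. The six cyclic relabellings give arcs that cover $\partial D$. Moreover, $r\mapsto u(r,s)$ is injective.

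By Step 5, every $u\in\partial D$ therefore has a neighbourhood in $\partial D$ that lies on a conic. This conic also contains a point $v$ such that $(u,v)$ is a chord.

Take $u$ to be an extreme point of $D$. If its conic were degenerate, the boundary on the two sides of $u$ would follow two different lines, and these lines would make up the conic. Both would be supporting lines through $u$, so neither could contain $v$. Thus the conic $\Gamma$ at $u$ is non-degenerate.

The set of boundary points with a neighbourhood contained in $\Gamma$ is open. It is also closed, because a conic that shares infinitely many points with $\Gamma$ equals $\Gamma$. So $\partial D\subseteq\Gamma$, and $D$ is an ellipse.

*Step 7: $K$ is an ellipsoid.* Write $S=\operatorname{span}(1,f,g)$ with $f(k^*)=g(k^*)=0$. Up to sign, the image of $K$ under $(f,g)$ is the polar body of $D$, so it is an ellipse. Define
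$$m(h)=\tfrac12(\max h+\min h),\qquad \nu(h)=\tfrac12(\max h-\min h).$$
On $S$, the function $m$ is then linear and $\nu^2$ is a quadratic form.

Any two elements of $A$ lie in some such $S$. Hence $m$ is linear on $A$, and $\nu$ satisfies the parallelogram law. By the Jordan–von Neumann theorem [6], $\nu$ is a Euclidean norm on $A$ modulo the constants. The support function of $K$ is $m+\nu$, so $K$ is an ellipsoid. □

## References

1. A. Bluhm, Á. Capel, P. Costa Rico and A. Jenčová, Belavkin–Staszewski quantum Markov chains, arXiv:2501.09708 (2025).
2. F.G. Cozman, Semi-graphoid properties of variants of epistemic independence based on regular conditioning, in: *Eleventh International Symposium on Imprecise Probabilities: Theories and Applications* (2019).
3. F.G. Cozman and P. Walley, Graphoid properties of epistemic irrelevance and independence, Annals of Mathematics and Artificial Intelligence 45 (2005) 173–195.
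4. J. De Bock and G. de Cooman, Credal networks under epistemic irrelevance using sets of desirable gambles, in: *Eighth International Symposium on Imprecise Probability: Theories and Applications* (2013).
5. F. John, Extremum problems with inequalities as subsidiary conditions, in: *Studies and Essays Presented to R. Courant on his 60th Birthday* (Interscience, New York, 1948) pp. 187–204.
6. P. Jordan and J. von Neumann, On inner products in linear, metric spaces, Annals of Mathematics 36 (1935) 719–723.
7. S. Moral and A. Cano, Strong conditional independence for credal sets, Annals of Mathematics and Artificial Intelligence 35 (2002) 295–321.
8. S. Moral, Epistemic irrelevance on sets of desirable gambles, Annals of Mathematics and Artificial Intelligence 45 (2005) 197–214.
9. M. Studený, Multiinformation and the problem of characterization of conditional independence relations, Problems of Control and Information Theory 18 (1989) 3–16.
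10. M. Studený, Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities, IEEE Transactions on Information Theory 67 (2021) 7030–7049.
11. P. Walley, *Statistical Reasoning with Imprecise Probabilities* (Chapman and Hall, London, 1991).
12. Z. Zhang and R.W. Yeung, A non-Shannon-type conditional inequality of information quantities, IEEE Transactions on Information Theory 43 (1997) 1982–1986.
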